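# A Randomized Iterative Rank Minimization Method with a Dimension-Free Global Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative rank minimization (IRM) treats a nonconvex quadratically constrained quadratic program (QCQP) by solving semidefinite programs that push the second largest eigenvalue of a lifted matrix toward zero. This paper determines how fast that can be done. The eigenvector update of IRM is replaced by a random step drawn from the dual solution of the subproblem. Suppose the QCQP has a global minimizer of norm at most $R$. After $\exp((1/2+o(1))R^2/\epsilon)$ subproblems, the method finds a feasible matrix of the relaxation whose second eigenvalue is at most $\epsilon$ and whose cost is at most the global optimal value. This count is independent of the numbers of variables and constraints. Under the strong exponential time hypothesis, no algorithm can replace $1/2$ by $1/5$. Two applications follow. Quadratic maximization over $m$ concentric ellipsoids is approximated within $(2+o(1))\ln\rho$ using about $e^{m/\rho}$ subproblems. A rank one matrix near a subspace that contains one is found with $2^{O(\sqrt n)}$ subproblems of order $2n$, improving on the known sum-of-squares algorithms in both time and memory.

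**Index Terms.** Quadratically Constrained Quadratic Programming; Semidefinite Programming; Rank Minimization; Randomized Algorithms

## I. INTRODUCTION

Nonconvex QCQPs describe Boolean optimization, beamforming, localization and discretized optimal control [1], [2]. Lifting the unknown vector $x$ to the matrix $xx^T$ makes the objective and all constraints linear. The whole difficulty then lies in the requirement that the matrix have rank one.

Dropping this requirement gives a semidefinite program (SDP), which bounds the optimal value. A feasible point can be recovered from it under structural assumptions. For maximization over $m$ concentric ellipsoids, random rounding loses a factor $O(\log m)$ [3], [4]. For equations, a spectral condition ensures that a solution exists [5]. In general, even finding a local minimizer of a quadratic function over a polytope is NP-hard [6].

Iterative methods try to restore the rank constraint gradually. The IRM method of Sun and Dai [1], a relative of Dattorro's convex iteration [7], penalizes an upper bound $r_k$ on the second eigenvalue. Propositions 2 and 3 of [1] assert that $r_k$ tends to zero linearly and that the iterates approach a local optimum. A feasible example with three variables, given in §III-A, shows that both assertions can fail. This leaves the question behind [1] unanswered: at what rate can any method reduce the second eigenvalue, and what can be guaranteed about the objective?

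The closest guarantees come from the moment hierarchy [8]. Conditioning a solution of high order reduces its correlations [9], and for discrete problems this can be done without writing down the whole relaxation [10]. Eldan [11] decomposes a true probability measure into pieces with small average covariance. For continuous variables, Barak, Kothari and Steurer [12] reweight a solution of high order until its second moment is nearly of rank one. Jeronimo, Wu and Xu [13] recently sharpened this approach. A relaxation of order $k$, however, has $\binom{n+2k}{2k}$ unknowns, so the accuracy appears in the exponent of the dimension.

This paper shows that the small subproblem of IRM is sufficient, provided that its dual solution is used. The contributions are as follows.

1. For every QCQP with a global minimizer of norm at most $R$, randomized IRM attains $r\le(1+o(1))R^2/(2\ln K)$ after $K$ subproblems, at a cost no greater than the global optimum. No initial guess or constraint qualification is needed (Theorem 3 and Corollary 4).
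2. Under the strong exponential time hypothesis, this rate is optimal within a factor $5/2$ among all algorithms (Theorem 8).
3. The ratio $O(\log m)$ of [3], [4] becomes $(2+o(1))\ln\rho$ at the price of about $e^{m/\rho}$ subproblems (Theorem 10).
4. The rank one problem of [12], [13] is solved to relative error $\delta$ with $2^{O(\sqrt n/\delta)}$ small subproblems (Theorem 11).

Several ingredients have precedents. The alternative between a small second moment and a useful dual direction appears in robust mean estimation [14]. Restarted walks analyzed against one fixed solution go back to Schöning [15]. Steps orthogonal to the current point were used by Subag [16].

The problem is stated in §II. The method and its convergence are presented in §III, and the lower bound in §IV. The applications are given in §V, and §VI concludes.

## II. PROBLEM FORMULATION

Consider the homogeneous QCQP

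$$
J^*=\min_{x\in\mathbb R^n}\ x^TQ_0x\quad\text{s.t.}\quad x^TQ_jx\le c_j,\quad j=1,\dots,m, \tag{1}
$$

where $n\ge2$ and the $Q_j$ are arbitrary symmetric matrices. An equality is written as two inequalities. Linear terms are absorbed by an extra variable whose square is fixed.

**Assumption 1.** Problem (1) has a global minimizer $x_*$ with $\|x_*\|\le R$, where $R>0$ is known.

Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean or spectral norm and the Frobenius norm. The positive and negative parts of a symmetric matrix are written $Q=Q^+-Q^-$. As in [1], convex subproblems are taken to be solved exactly, and the upper bounds count these subproblems.

## III. A RANDOMIZED ITERATIVE APPROACH FOR NONCONVEX QCQPS

### A. The Relaxation and the Second Eigenvalue

The semidefinite relaxation of (1) minimizes $\langle Q_0,X\rangle$ over the compact convex set

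$$
\mathcal C=\{X\succeq0:\ \operatorname{tr}X\le R^2,\ \langle Q_j,X\rangle\le c_j,\ j=1,\dots,m\}.
$$

If $X\in\mathcal C$ and $\lambda_2(X)\le r$, splitting off a leading eigenpair gives

$$
X=xx^T+\Sigma,\qquad 0\preceq\Sigma\preceq rI. \tag{2}
$$

Since $\|\Sigma\|_F^2\le rR^2$, every symmetric $Q$ satisfies

$$
x^TQx\le\langle Q,X\rangle+\min\{r\operatorname{tr}Q^-,\ R\sqrt r\,\|Q^-\|_F\}.
$$

Thus $r$ controls the errors in the objective and in all constraints simultaneously.

The method of [1] starts from a solution of the relaxation. At step $k$ it minimizes $\langle Q_0,X\rangle+w^kr$ subject to the relaxed constraints and $V^TXV\preceq rI$. Here the orthonormal columns of $V$ span the complement of the previous leading eigenvector. This update can stall, as it does on the problem

$$
\min x_3^2\quad\text{s.t.}\quad \|x\|^2=1,\quad x_1^2=2x_2^2,\quad x_ix_j=0\ \ (i\ne j).
$$

The feasible points are $\pm e_3$. The relaxed matrices are

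$$
X(t)=\operatorname{diag}\big(2(1-t)/3,\ (1-t)/3,\ t\big),\qquad 0\le t\le1.
$$

The relaxation returns $t=0$, with leading eigenvector $e_1$. The next subproblem minimizes $t+w^k\max\{(1-t)/3,t\}$ and therefore returns some $t\le1/4$. The leading eigenvector is again $e_1$. Hence $r_k\ge1/4$ for all $k$, whatever the weights. The argument in [1] needs the optimal values of the subproblems to be negligible compared with $w^k$, which is false here.

### B. Randomized Iterative Rank Minimization Approach

Fix a tolerance $\epsilon>0$ and a weight $w>0$. For $y\in\mathbb R^n$, let the columns of $V$ be an orthonormal basis of $y^\perp$, with $V=I$ when $y=0$. The subproblem is that of [1] with a floor on $r$:

$$
p=\min_{X,r}\ \langle Q_0,X\rangle+w(r-\epsilon)\quad\text{s.t.}\quad X\in\mathcal C,\quad V^TXV\preceq rI,\quad r\ge\epsilon. \tag{3}
$$

By the Courant–Fischer theorem, its solution satisfies $\lambda_2(X)\le r$. The dual problem is

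$$
\max_{S\succeq0,\ \operatorname{tr}S\le w}\ \ \min_{X\in\mathcal C}\ \langle Q_0,X\rangle+\langle S,V^TXV-\epsilon I\rangle. \tag{4}
$$

Whenever the subproblem falls short, its dual solution carries information about $x_*$.

**Proposition 2.** Let $S$ solve (4), and put $W=VSV^T$. If $p>J^*$, then $W\ne0$ and

$$
x_*^TWx_*>\epsilon\operatorname{tr}W.
$$

*Proof.* For fixed $X$, the least feasible value of $w(r-\epsilon)$ in (3) is $w\max\{\lambda_1(V^TXV)-\epsilon,0\}$. This equals the maximum of $\langle S,V^TXV-\epsilon I\rangle$ over the matrices allowed in (4). Both feasible sets in (4) are compact and convex, and the function is affine in each variable. By the minimax theorem, (4) has value $p$. Inserting $X=x_*x_*^T$ gives

$$
p\le J^*+x_*^TWx_*-\epsilon\operatorname{tr}W,
$$

which proves both claims. ∎

Let $W=\sum_i\omega_if_if_i^T$ be an orthonormal eigendecomposition of a nonzero positive semidefinite matrix. A *draw from $W$* is the vector

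$$
u=(\operatorname{tr}W)^{-1/2}\sum_i\xi_i\sqrt{\omega_i}\,f_i, \tag{5}
$$

where the $\xi_i$ are independent uniform signs. It is a unit vector in the range of $W$. Its distribution is symmetric, and $\mathbb E\,uu^T=W/\operatorname{tr}W$.

> **Algorithm: Randomized Iterative Rank Minimization (one run)**
>
> **Input:** the data of (1), and $R,\epsilon,w$.
>
> **Output:** a pair $(X,r)$ and its value $p$.
>
> 1. Set $N=R^2/\epsilon$, $T=\lceil(2N+3)^2\rceil$ and $y_0=0$.
> 2. For $k=0,\dots,T-1$:
>    - Solve (3) and (4) at $y=y_k$, obtaining $X_k,r_k,p_k,W_k$.
>    - If $W_k=0$, go to step 3.
>    - Draw $u_k$ from $W_k$ and set $y_{k+1}=y_k+u_k$.
> 3. Return the iterate with the smallest $p_k$.

The algorithm does not use the value of $J^*$. The range of $W_k$ is orthogonal to $y_k$, so on every run

$$
\|y_k\|=\sqrt k. \tag{6}
$$

### C. Convergence of the Randomized IRM Algorithm

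Until the method succeeds, Proposition 2 forces $x_*^Ty_k$ to fluctuate with variance at least $\epsilon$ per step. By (6), this quantity can never exceed $R\sqrt k$. The proof compares these two facts.

**Theorem 3.** Under Assumption 1, one run returns $p\le J^*$ with probability at least

$$
\frac23\exp\Big(-\frac{R^2}{2\epsilon}\Big).
$$

In that event the returned matrix $X\in\mathcal C$ satisfies

$$
\langle Q_0,X\rangle\le J^*,\qquad \lambda_2(X)\le\epsilon+\frac{2R^2\|Q_0\|}{w}. \tag{7}
$$

*Proof.* Let $\sigma$ be the first $k<T$ with $p_k\le J^*$, and let $\sigma=T$ if there is none. By Proposition 2, the run does not stop before $y_\sigma$ is defined. Put $D=2N+1$ and

$$
M_k=\exp\Big(\frac{x_*^Ty_k}{R}-\frac kD\Big).
$$

Condition on the history before $u_k$ is drawn, and suppose that $k<\sigma$. The variable $\zeta=x_*^Tu_k/R$ is symmetric, and Proposition 2 gives $\mathbb E\zeta^2>1/N$. Therefore

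$$
\mathbb Ee^\zeta=\mathbb E\cosh\zeta\ge1+\frac1{2N}\ge e^{1/D},
$$

where the last step uses $\ln(1+a)\ge a/(1+a)$. Thus $M_{\min(k,\sigma)}$ is a submartingale, and $\mathbb EM_\sigma\ge M_0=1$.

On the other hand, (6) gives

$$
M_k\le\exp(\sqrt k-k/D)\le e^{D/4}.
$$

Since $\sqrt T\ge D+2$, the first of these inequalities also gives $M_T\le e^{-2}$. Consequently,

$$
1\le e^{D/4}\,\mathbb P(\sigma<T)+e^{-2}.
$$

As $D/4=N/2+1/4$ and $(1-e^{-2})e^{-1/4}>2/3$, the probability bound follows.

Finally, suppose that $\langle Q_0,X\rangle+w(r-\epsilon)\le J^*$. The first part of (7) follows from $r\ge\epsilon$. The second follows because $|J^*|$ and $|\langle Q_0,X\rangle|$ are at most $R^2\|Q_0\|$. ∎

The weight $w$ does not enter the probability or the length of a run. The last term of (7) can therefore be made arbitrarily small.

**Corollary 4.** Let $0<\beta<1$. Perform $\lceil\frac32e^{N/2}\ln(1/\beta)\rceil$ independent runs and keep the output with the smallest $p$. Then (7) holds with probability at least $1-\beta$.

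If this procedure is repeated with $\epsilon_i\to0$, $w_i\to\infty$ and $\sum_i\beta_i<\infty$, then almost surely every limit point of the outputs equals $xx^T$ for a global minimizer $x$ of (1).

*Proof.* The first statement follows from independence. By the Borel–Cantelli lemma, (7) almost surely holds for all large $i$. Every limit point then belongs to $\mathcal C$, has rank at most one, and has cost at most $J^*$. ∎

For fixed $\beta$, the total number of subproblems is $K=O((N+1)^2e^{N/2})$. With $w$ large, this is the rate $r\le(1+o(1))R^2/(2\ln K)$ stated in §I.

Other ranks are handled in the same way.

**Proposition 5.** Let $d<n$, and let $J^*$ now denote the minimum of $\langle Q_0,X\rangle$ over the matrices of rank at most $d$ in $\mathcal C$, assuming that one exists. A modified run with $N=dR^2/\epsilon$ achieves (7), with $\lambda_{d+1}$ in place of $\lambda_2$, with probability at least $\frac23e^{-N/2}$.

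*Proof.* Replace $y_k$ by $Y_k\in\mathbb R^{n\times d}$, and let $V$ span the orthogonal complement of its columns. Add $u_k$ to a uniformly chosen column. Then $\|Y_k\|_F^2=k$ and $\lambda_{d+1}(X_k)\le r_k$.

Write a minimizer as $Y_*Y_*^T$, where $\|Y_*\|_F\le R$. If $p_k>J^*$, the proof of Proposition 2 gives $\langle W_k,Y_*Y_*^T\rangle>\epsilon\operatorname{tr}W_k$. The increment of $\langle Y_*,Y_k\rangle/R$ is then symmetric, with variance greater than $\epsilon/(dR^2)=1/N$. The proof of Theorem 3 applies to this process. ∎

## IV. A LOWER BOUND FOR ALL ALGORITHMS

The logarithmic rate is much slower than the linear rate sought in [1]. This section shows that it is unavoidable under the randomized form of the strong exponential time hypothesis [17].

**Assumption 6.** For every $\gamma<1$ there is a $q\ge3$ such that no bounded-error randomized algorithm decides $q$-SAT on $\nu$ variables in time $2^{\gamma\nu}\operatorname{poly}(\nu)$.

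The reduction stores many bits in a short vector, in such a way that a small covariance determines all of them. For a symbol $a\in\{1,\dots,6\}$, put $\phi(a)=e_a-\frac16\mathbf 1\in\mathbb R^6$. Then

$$
\phi(a)^T\phi(b)=\mathbf 1_{\{a=b\}}-\tfrac16. \tag{8}
$$

For a word $c$ of length $\ell$, let $\phi(c)\in\mathbb R^{6\ell}$ be the concatenation of the images of its symbols.

**Lemma 7.** For every $q\ge3$ there are an even integer $\ell$ and a set $\mathcal G\subset\{1,\dots,6\}^\ell$ of $2^{3\ell/2}$ words with the following property. If a random word $c\in\mathcal G$ satisfies $\operatorname{Cov}(\phi(c))\prec I/6$, then one word has probability greater than $1-1/q$.

*Proof.* The set is obtained by standard random coding. Call a Hamming ball of radius $0.17\ell$ simply a ball. By the Chernoff bound, a uniform word lies in a given ball with probability at most

$$
\exp\big(-\ell\,[0.83\ln4.98+0.17\ln0.204]\big)\le e^{-1.06\ell}.
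$$

Draw $2\cdot2^{3\ell/2}\le2e^{1.04\ell}$ independent uniform words. The probability that some ball contains 100 of them is at most $6^\ell(2e^{-0.02\ell})^{100}$, which tends to zero because $\ln6<2$. The expected fraction of words within distance $0.17\ell$ of another drawn word is at most $2e^{-0.02\ell}$. Delete those words. For every large even $\ell$, this yields a set $\mathcal G$ of the required size, with pairwise distances above $0.17\ell$ and fewer than 100 words in each ball.

Now suppose that $\operatorname{Cov}(\phi(c))\prec I/6$. Fix a position, and let its most likely symbol $a$ have probability $\pi\ge1/6$. By (8), the variance along the unit vector $\sqrt{6/5}\,\phi(a)$ in that position is $\frac65\pi(1-\pi)$. This is less than $1/6$, which forces $\pi>5/6$.

The expected distance from $c$ to the word of most likely symbols is therefore below $\ell/6$. By Markov's inequality, the ball around that word has probability at least $1/51$. Some $c^0\in\mathcal G$ thus has probability $\pi_0\ge1/5100$.

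The variable $Z=\phi(c^0)^T\phi(c)/\sqrt\ell$ has variance below $1/6$. By (8), its value at $c^0$ exceeds its value at every other word of $\mathcal G$ by at least $0.17\sqrt\ell$. For an independent copy $Z'$,

$$
\tfrac16>\tfrac12\mathbb E(Z-Z')^2\ge\pi_0(1-\pi_0)(0.17)^2\ell.
$$

Hence $1-\pi_0<1/q$ when $\ell$ is large enough. ∎

**Theorem 8.** Consider the following task: given rational data satisfying Assumption 1, find $X\in\mathcal C$ with $\lambda_2(X)\le\epsilon$. Under Assumption 6, no randomized algorithm performs this task with probability at least $1/2$ in time

$$
\exp\Big(\frac{R^2}{5\epsilon}\Big)\cdot\operatorname{poly}(\text{input length}),
$$

even when $Q_0=0$.

*Proof.* Fix $q$, take $\ell$ and $\mathcal G$ from Lemma 7, and set $t=11\ell$ and $\epsilon=0.165$. Given a $q$-SAT formula, pad its variables so that their number $\nu$ is a multiple of $3\ell/2$. Divide them into groups of that size, and identify the assignments of each group with the words of $\mathcal G$.

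The QCQP has one coordinate $x_0$ and a block of $6\ell$ coordinates for each group. For each clause, consider the vectors

$$
z=(t,\phi(c^1),\dots,\phi(c^h)),
$$

where $c^1,\dots,c^h$ are assignments of the $h\le q$ groups meeting the clause and together satisfy it. Require the corresponding principal submatrix of $xx^T$ to lie in the convex hull of the matrices $zz^T$. This rational polytope has a description whose size depends only on $q$. Its inequalities are linear in $xx^T$, so they have the form used in (1).

If the formula is satisfiable, the QCQP has a feasible point of squared norm

$$
R^2=t^2+\frac{5\ell}{6}\cdot\frac{2\nu}{3\ell}=t^2+\frac{5\nu}9.
$$

Let $X\in\mathcal C$ satisfy $\lambda_2(X)\le\epsilon$, and write $X=xx^T+\Sigma$ as in (2). For each clause, the constraints supply a distribution on satisfying tuples whose second moments agree with $X$. Let $c$ be the random word of one group under this distribution, and let $a$ be a unit vector supported on its block. Then

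$$
(a^Tx)^2\le a^TXa\le\ell,\qquad x_0^2\ge t^2-\epsilon.
$$

The vector $a'=a-(a^Tx/x_0)e_0$ is orthogonal to $x$. Since coordinate $0$ is constant under the distribution,

$$
\operatorname{Var}(a^T\phi(c))\le a'^TXa'=a'^T\Sigma a'\le\epsilon\Big(1+\frac{\ell}{t^2-\epsilon}\Big)<\frac16.
$$

By Lemma 7, the group has a dominant word, of probability greater than $1-1/q$.

Row $0$ of $X$ determines the probabilities of all symbols in all positions. The dominant word consists of the symbols with probability above $1/2$. It can therefore be read from $X$, and it is the same for every clause meeting the group. For any clause, a union bound shows that the tuple of dominant words has positive probability, so this tuple satisfies the clause. The dominant words thus give a satisfying assignment.

Running the supposed algorithm for its allotted time and checking the decoded assignment would decide $q$-SAT with one-sided error. The time would be

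$$
e^{\nu/(9\cdot0.165)}\operatorname{poly}(\nu)\le2^{0.98\nu}\operatorname{poly}(\nu).
$$

Since $q$ was arbitrary, this contradicts Assumption 6. ∎

## V. APPLICATIONS

Two problems are considered. In the first, the bound on the second eigenvalue improves the rounding to an exactly feasible point. In the second, the tolerance changes during the run so that the error becomes relative.

### A. Mixed-Boolean and Ellipsoid-Constrained Quadratic Programming

Let $Q_0$ be any symmetric matrix, and consider

$$
J^*=\max\ x^TQ_0x\quad\text{s.t.}\quad x^TQ_jx\le1,\quad j=1,\dots,m, \tag{9}
$$

where $Q_j\succeq0$ and $\sum_{j\ge1}Q_j\succ0$. The box $[-1,1]^n$ is the case $Q_j=e_je_j^T$. On the box, any of the variables may be required to be Boolean, provided their diagonal entries in $Q_0$ vanish. The objective is affine in each such variable, so it can be moved to $\pm1$ without loss.

The known polynomial-time ratio is $O(\log m)$ [3], [4]. Trade-offs between time and ratio have been established for set cover [18] and for several cut problems [19]. To obtain one for (9), the residual $\Sigma$ in (2) will be rounded with a loss that depends on $\|\Sigma\|$ instead of $m$.

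Two standard facts are needed. Let $g$ have density proportional to $\exp(-\frac12g^THg-\Psi(g))$, where $H\succeq I$ and $\Psi$ is convex, possibly with infinite values.

- The Brascamp–Lieb inequality [20] gives $\operatorname{Cov}(g)\preceq H^{-1}$.
- Every 1-Lipschitz function $h$ satisfies $\mathbb P(h(g)>\mathbb Eh(g)+a)\le e^{-a^2/2}$ for $a\ge0$ [21].

The next proof pairs the first fact with the Cramér–Rao inequality, as in [22]. Gaussian measures weighted by barriers are also used in discrepancy theory [23].

**Lemma 9.** Let $\rho\ge1$ and $0<\delta\le1$. Suppose that $A_j\succeq0$, $\operatorname{tr}A_j\le1$ and $0\prec\sum_jA_j\preceq\rho I$. Put $\tau=2+\sqrt{2\ln(12\rho/\delta)}$. For every symmetric $B$, there is an explicit even log-concave density under which

$$
g^TA_jg\le\tau^2\ \text{ for all }j,\qquad \mathbb E\,g^TBg\ge\frac{\operatorname{tr}B}{1+\delta}.
$$

Its covariance lies between $I/3$ and $I$.

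*Proof.* Let $P$ project onto the range of $B^-$, and set $H=I+\delta P$. For $t\ge0$, write $s=\max\{t-\tau+1,0\}$ and define

$$
\psi(t)=-3\ln(1-s^2)\quad(t<\tau),\qquad \psi(t)=+\infty\quad(t\ge\tau).
$$

Put $t_j(g)=\|A_j^{1/2}g\|$ and $\psi_j=\psi\circ t_j$. Take the density $f\propto e^{-U}$, where

$$
U(g)=\tfrac12g^THg+\sum_j\psi_j(g).
$$

It is even and log-concave, and its support satisfies the stated constraints. Its covariance $\Gamma$ obeys $\Gamma\preceq H^{-1}$.

For $\tau-1<t<\tau$,

$$
\psi'e^{-\psi}=6s(1-s^2)^2\le6,\qquad \psi''e^{-\psi}=6(1-s^4)\le6.
$$

The Hessian of $z\mapsto\psi(\|z\|)$ has eigenvalues $\psi''$ and $\psi'/\|z\|$. Since $\tau-1\ge1$, almost everywhere on $\{t_j<\tau\}$,

$$
e^{-\psi_j}\nabla^2\psi_j\preceq6\cdot\mathbf 1_{\{t_j>\tau-1\}}A_j. \tag{10}
$$

Let $\mathbb P_j$ be the distribution obtained by omitting $\psi_j$ from $U$. It has mean zero and covariance at most $I$, so the mean of $t_j$ under it is at most one. The function $t_j$ is 1-Lipschitz. Hence

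$$
\pi_j:=\mathbb P_j(t_j>\tau-1)\le e^{-(\tau-2)^2/2}=\frac{\delta}{12\rho}.
$$

Restoring the omitted factor and using (10) gives

$$
\mathbb E\nabla^2\psi_j\preceq\frac{6\pi_j}{1-\pi_j}A_j\preceq\frac\delta\rho A_j.
$$

Summing over $j$ yields $\mathbb E\nabla^2U\preceq H+\delta I$.

The density $f$ has compact support and a Lipschitz gradient on the whole space. Integration by parts therefore gives

$$
\mathbb E[\nabla U\,g^T]=I,\qquad \mathbb E[\nabla U\nabla U^T]=\mathbb E\nabla^2U.
$$

The second moment matrix of $(g,\nabla U)$ is positive semidefinite. Its Schur complement shows that $\Gamma\succeq(\mathbb E\nabla^2U)^{-1}$. Altogether,

$$
(H+\delta I)^{-1}\preceq\Gamma\preceq H^{-1}.
$$

The left matrix equals $(1+\delta)^{-1}I$ on the range of $B^+$, and the right matrix equals $(1+\delta)^{-1}I$ on the range of $B^-$. Thus

$$
\langle B,\Gamma\rangle\ge\frac{\operatorname{tr}B^+-\operatorname{tr}B^-}{1+\delta}.\qquad∎
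$$

**Theorem 10.** For every $\rho\ge3$, a randomized algorithm finds, with probability at least $1/2$, a feasible point of (9) with value at least

$$
\frac{J^*}{2\ln\rho+O(\sqrt{\ln\rho})}.
$$

It uses $O((1+m/\rho)^2e^{m/\rho})$ subproblems (3) and polynomially many further operations.

*Proof.* Change coordinates so that $\sum_{j\ge1}Q_j=I$. Assumption 1 then holds with $R^2=m$. Apply Corollary 4 to $-Q_0$ with $\epsilon=\rho/2$, $\beta=1/4$ and $w\ge4m\|Q_0\|/\rho$. On success, the output satisfies

$$
X=xx^T+\Sigma\in\mathcal C,\qquad 0\preceq\Sigma\preceq\rho I,\qquad x^TQ_0x+\langle Q_0,\Sigma\rangle\ge J^*.
$$

The vector $x$ is feasible because the constraint matrices are positive semidefinite. The cases $\Sigma=0$ and $J^*=0$ are settled by the candidates $x$ and $0$, respectively.

Otherwise, write $\Sigma=FF^T$ with $F$ of full column rank. Lemma 9 applies to $A_j=F^TQ_jF$ and $B=F^TQ_0F$, since $\operatorname{tr}A_j\le1$ and $\sum_jA_j=F^TF\preceq\rho I$. Take $\delta=1/\ln\rho$ and put

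$$
\gamma=(1+\delta)\tau^2=2\ln\rho+O(\sqrt{\ln\rho}).
$$

The vector $z=Fg/\tau$ is always feasible, and $\mathbb E\,z^TQ_0z\ge\langle Q_0,\Sigma\rangle/\gamma$.

It follows that either $x^TQ_0x$ or $\mathbb E\,z^TQ_0z$ is at least $J^*/(1+\gamma)$. In the second case, the bound $z^TQ_0z\le J^*$ gives

$$
\mathbb P\Big(z^TQ_0z\ge\frac{J^*}{2+\gamma}\Big)\ge\frac1{1+\gamma}-\frac1{2+\gamma}\ge\frac1{(2+\gamma)^2}.
$$

A log-concave density that can be evaluated, has mean and mode at the origin, and has covariance between $I/3$ and $I$ can be sampled in polynomial time to inverse-polynomial total variation error [24]. Take $O(\gamma^2)$ samples with error $\frac12(2+\gamma)^{-2}$, and discard any infeasible ones. With probability at least $3/4$, the best of these samples, $x$ and $0$ has value at least $J^*/(2+\gamma)$. ∎

For fixed $0<\alpha<1$, the choice $\rho=m^{1-\alpha}$ gives the ratio $(2+o(1))(1-\alpha)\ln m$ with about $\exp(m^\alpha)$ subproblems. For every $\eta>0$, a constant ratio is obtained with $O(e^{\eta m})$ subproblems.

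### B. Rank One Matrices in a Subspace

Suppose that a subspace of $n\times n$ matrices contains a rank one matrix. Finding a rank one matrix close to the subspace is the real form of the best separable state problem with perfect completeness. For fixed accuracy, Barak, Kothari and Steurer [12] solve it in time $2^{\sqrt n\operatorname{polylog}n}$. Their method and its refinement [13] use relaxations whose order is at least proportional to $\sqrt n$, and these have $2^{\Omega(\sqrt n\log n)}$ unknowns. The next result removes the logarithms from the exponent and stores only one small SDP at a time.

**Theorem 11.** Let the subspace $\mathcal W\subset\mathbb R^{n\times n}$ contain a rank one matrix, and let $0<\delta\le1$. Using $2^{O(\sqrt n/\delta)}$ SDPs in a matrix variable of order $2n$, a randomized algorithm finds, with probability at least $1/2$, a rank one matrix $M$ and a matrix $Z\in\mathcal W$ with

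$$
\|Z-M\|_F\le3\delta\|M\|_F.
$$

*Proof.* Fix unit vectors $x_1,x_2$ with $x_1x_2^T\in\mathcal W$. Set

$$
L=\sqrt n/\delta,\qquad s_0=\min\{1/2,\ L/n\},\qquad \epsilon(s)=\max\{\delta^2s^2,\ s/L\}.
$$

Since $s_0\ge1/(2\sqrt n)$, every $s\in[s_0,1]$ satisfies

$$
\epsilon(s)\le s,\qquad \epsilon(s)\le2\delta s^2,\qquad \min\{\epsilon(s),\,n\epsilon(s)^2\}\le\delta^2s^2. \tag{11}
$$

*The run.* Start from independent vectors $y_1,y_2$, each uniform on the sphere of radius $\sqrt{s_0}$. At each iteration, put $s_i=\|y_i\|^2$ and let $V_i$ be an orthonormal basis of $y_i^\perp$. Minimize $r$ over block matrices $X=(X_{ij})_{i,j=1}^2\succeq0$ subject to

$$
X_{12}\in\mathcal W,\qquad \operatorname{tr}X_{ii}\le1,\qquad y_1^TX_{12}y_2\ge s_1s_2 \tag{12}
$$

and $V_i^TX_{ii}V_i\preceq r\,\epsilon(s_i)I$ for $i=1,2$. If $r\le1$, stop with success.

Otherwise, the minimax argument of Proposition 2 supplies dual matrices $W_i\succeq0$, with ranges in $y_i^\perp$, such that

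$$
\sum_i\langle W_i,X_{ii}\rangle>\sum_i\epsilon(s_i)\operatorname{tr}W_i=1 \tag{13}
$$

for every $X\succeq0$ satisfying (12). Choose $i\in\{1,2\}$ uniformly, draw $u$ from $W_i$, and replace $y_i$ by $y_i+\frac12\sqrt{\epsilon(s_i)}\,u$. This increases $s_i$ by $\epsilon(s_i)/4$. Abandon the run if (12) is infeasible, if the chosen $W_i$ is zero, or if some $s_i$ exceeds one.

*Length of a run.* By (11), an update multiplies $s_i$ by at most $5/4$. It therefore lowers $1/s_i$ by at least $\delta^2/5$. If $s_0=L/n$, then $1/s_0=\delta^2L$, so each vector is updated at most $5L$ times. If $s_0=1/2$, every update raises $s_i$ by at least $1/(8L)$, which gives the same bound. A run thus makes at most $10L$ updates.

*Probability of success.* Consider the invariant

$$
x_i^Ty_i\ge s_i,\qquad i=1,2. \tag{14}
$$

Generate the initial direction of $y_i$ from a standard Gaussian vector. Then (14) holds for this $i$ if the component along $x_i$ is at least $2\sqrt{ns_0}$ and the remaining squared norm is at most $2n$. These events are independent, and the second has probability at least $1/2$. Since $ns_0\le L$, the invariant initially holds with probability at least $e^{-O(L)}$.

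While (14) holds, $s_i\le1$, and the matrix with blocks $x_ix_j^T$ satisfies (12). If the run does not stop, (13) gives an index $i$ with $x_i^TW_ix_i>\epsilon(s_i)\operatorname{tr}W_i$. That index is chosen with probability $1/2$.

By (5), $\zeta=x_i^Tu$ is a weighted sum of independent signs, so $\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2$. Symmetry and the Paley–Zygmund inequality give

$$
\mathbb P\big(\zeta\ge\tfrac12\sqrt{\epsilon(s_i)}\big)\ge\tfrac12\cdot\tfrac9{16}\cdot\tfrac13=\tfrac3{32}.
$$

In that event the update preserves (14). A run in which every update is of this kind cannot be abandoned. It therefore succeeds, and the probability of success is at least $e^{-O(L)}(3/64)^{10L}$. Repeating $2^{O(L)}$ times suffices.

*The output.* At a successful stop, put $Z=X_{12}$ and $v_i=y_i/\|y_i\|$. In the bases $(v_i,V_i)$, write

$$
Z=\begin{pmatrix}\alpha&b^T\\ c&E\end{pmatrix},\qquad M=\begin{pmatrix}\alpha&b^T\\ c&cb^T/\alpha\end{pmatrix}.
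$$

By (12), $\alpha\ge\sqrt{s_1s_2}>0$. The matrix $M$ has rank one, and $\|M\|_F\ge\alpha$.

The matrices $\Sigma_i=V_i^TX_{ii}V_i$ have trace at most one and norm at most $\epsilon(s_i)$. By (11), $\|\Sigma_i\|_F\le\delta s_i$. Since $X\succeq0$, one can write $E=\Sigma_1^{1/2}G\Sigma_2^{1/2}$ with $\|G\|\le1$. Hence

$$
\|E\|_F^2=\langle\Sigma_1,G\Sigma_2G^T\rangle\le\delta^2s_1s_2\le\delta^2\alpha^2.
$$

Positive semidefiniteness and $v_i^TX_{ii}v_i\le1$ also give $\|b\|^2\le\epsilon(s_2)$ and $\|c\|^2\le\epsilon(s_1)$. By (11),

$$
\frac{\|b\|\|c\|}{\alpha}\le\frac{2\delta s_1s_2}{\alpha}\le2\delta\alpha.
$$

Therefore $\|Z-M\|_F\le3\delta\alpha\le3\delta\|M\|_F$. ∎

## VI. CONCLUSIONS

When its direction is updated at random from the dual solution, the IRM subproblem yields a globally convergent method for every QCQP with a bounded minimizer. The work needed to bring the second eigenvalue down to $\epsilon$ is exponential in $R^2/\epsilon$, and the number of subproblems does not depend on the size of the problem. The best constant in the exponent is at most $1/2$ and, under the strong exponential time hypothesis, at least $1/5$. The same method gives a trade-off between time and approximation ratio for ellipsoid-constrained problems, and a faster search for rank one matrices near a subspace. The exact constant in the exponent, and whether a deterministic method can attain it, remain open.

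## REFERENCES

[1] C. Sun and R. Dai, "An iterative method for nonconvex quadratically constrained quadratic programs," arXiv:1609.02609, 2016.

[2] Z.-Q. Luo, W.-K. Ma, A. M.-C. So, Y. Ye, and S. Zhang, "Semidefinite relaxation of quadratic optimization problems," *IEEE Signal Processing Magazine*, vol. 27, no. 3, 2010.

[3] A. Nemirovski, C. Roos, and T. Terlaky, "On maximization of quadratic form over intersection of ellipsoids with common center," *Mathematical Programming*, vol. 86, 1999.

[4] M. Charikar and A. Wirth, "Maximizing quadratic programs: Extending Grothendieck's inequality," in *Proc. FOCS*, 2004.

[5] A. Barvinok and M. Rudelson, "When a system of real quadratic equations has a solution," arXiv:2106.08119, 2021.

[6] A. A. Ahmadi and J. Zhang, "On the complexity of finding a local minimizer of a quadratic function over a polytope," arXiv:2008.05558, 2020.

[7] J. Dattorro, *Convex Optimization & Euclidean Distance Geometry*. Meboo, 2005.

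[8] J. B. Lasserre, "Global optimization with polynomials and the problem of moments," *SIAM Journal on Optimization*, vol. 11, no. 3, 2001.

[9] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," in *Proc. FOCS*, 2011.

[10] V. Guruswami and A. K. Sinop, "Faster SDP hierarchy solvers for local rounding algorithms," in *Proc. FOCS*, 2012.

[11] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probability Theory and Related Fields*, vol. 176, 2020.

[12] B. Barak, P. K. Kothari, and D. Steurer, "Quantum entanglement, sum of squares, and the log rank conjecture," in *Proc. STOC*, 2017.

[13] F. G. Jeronimo, P. Wu, and H. Xu, "An argmax principle for sum-of-squares relaxations on the sphere," arXiv:2608.02594, 2026.

[14] Y. Cheng, I. Diakonikolas, and R. Ge, "High-dimensional robust mean estimation in nearly-linear time," in *Proc. SODA*, 2019.

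[15] U. Schöning, "A probabilistic algorithm for k-SAT and constraint satisfaction problems," in *Proc. FOCS*, 1999.

[16] E. Subag, "Following the ground states of full-RSB spherical spin glasses," *Communications on Pure and Applied Mathematics*, vol. 74, 2021.

[17] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," *Journal of Computer and System Sciences*, vol. 62, 2001.

[18] M. Cygan, Ł. Kowalik, and M. Wykurz, "Exponential-time approximation of weighted set cover," *Information Processing Letters*, vol. 109, 2009.

[19] P. Manurangsi and L. Trevisan, "Mildly exponential time approximation algorithms for vertex cover, balanced separator and uniform sparsest cut," in *Proc. APPROX*, 2018.

[20] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *Journal of Functional Analysis*, vol. 22, 1976.

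[21] M. Ledoux, *The Concentration of Measure Phenomenon*. American M
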